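\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\bv}{\mathbf{v}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{\bfseries About the integrality gap of metric labeling with labels in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-2cm}
\begin{abstract}
Metric labeling is commonly relaxed by replacing labels with distributions and their distance with the Wasserstein distance. This relaxation is exact for labels on a line, and it can lose a factor of order $\log k$ for $k$ labels that form an expander. For labels in the plane it has remained open whether the loss is bounded. This note shows that the plane is already as bad as any metric. More generally, for all $m,n\geq 2$ and $1\le p\le 2$ the integrality gap over the grid $\{1,\dots,m\}^n$ with the $\ell_p$ distance is of order $n^{1/p}\log m$. Under the Unique Games Conjecture no polynomial-time algorithm achieves a ratio of smaller order. We also settle a continuous counterpart. Wasserstein-Lipschitz conditional distributions always have a generator that is log-Lipschitz in mean, and the logarithm is needed as soon as both sample and condition are two-dimensional.
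\end{abstract}

Suppose each vertex $y$ of a finite graph $Y$ with edge weights $w\geq0$ is to receive a label $x$ from a metric space $(X,\rho)$ with $k$ points, at a cost $c(x,y)\geq 0$. The \emph{metric labeling} problem of Kleinberg and Tardos \cite{kt} asks for
\begin{align}
\label{eq:opt}
\OPT=\min_{g:Y\to X}\ \sum_{y}c(g(y),y)+\sum_{e=\{y,y'\}}w(e)\,\rho(g(y),g(y'))\,.
\end{align}
Its standard linear relaxation, the \emph{earthmover relaxation} \cite{cknz}, assigns to each vertex a distribution $\mu_y$ on $X$ and reads
\begin{align}
\label{eq:lp}
\LP=\min_{(\mu_y)}\ \sum_{y}\EE_{x\sim\mu_y}[c(x,y)]+\sum_{e=\{y,y'\}}w(e)\,\Wcal(\mu_y,\mu_{y'})\,,
\end{align}
where $\Wcal$ is the Wasserstein-1 distance. The \emph{integrality gap} $\gap(X)$ is the least $\alpha\ge1$ such that $\OPT\leq\alpha\,\LP$ for all instances with label space $X$.

Call a measurable map $G(z,y)$, with a random seed $z\sim\eta$, a \emph{generator} of $(\mu_y)$ if $G(z,y)$ has law $\mu_y$ for every condition $y$. Then
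\begin{align}
\label{eq:inf}
\Wcal(\mu_y,\mu_{y'})=\inf_G\ \EE_{z\sim\eta}\left[\rho(G(z,y),G(z,y'))\right]\,,
\end{align}
and pulling this infimum out of the sum over edges turns the value \eqref{eq:lp} into the value \eqref{eq:opt}. The integrality gap is thus the price of exchanging an average with an infimum.

Two regimes are well understood. The gap is $1$ for labels on a line, and it is bounded for uniform and truncated linear metrics \cite{kt,cknz}. For arbitrary metrics it is $O(\log k)$ \cite{kt,cknz,frt}. Karloff, Khot, Mehta and Rabani \cite{kkmr} showed that this order is attained when $X$ is an expander; for hardness results see \cite{cn,mnrs}, and for a recent overview \cite{cz}. However, labels such as displacements or colors lie in a grid of dimension two or three, and expanders do not embed there with bounded distortion. For such grids, and for shortest-path metrics of planar graphs, the known guarantees are logarithmic (compare \cite{la,km}), and to our knowledge not even a superconstant lower bound was known.

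The available evidence points in both directions. For $0$-extension, the special case in which each vertex is either fixed or free of cost, Archer et al.\ \cite{archer} proved that \eqref{eq:lp} has a \emph{bounded} gap on planar label metrics. On the other hand, a rounding scheme that reproduces every $\mu_y$ exactly embeds the Wasserstein space over a grid into $L_1$ \cite{charikar}, and this requires unbounded distortion \cite{kn,ns}. The sharp order of the distortion was found recently \cite{go,gory}. These results do not bound the integrality gap from below, since a good labeling need not reproduce the $\mu_y$.

The goal of this note is to determine the gap for grids of all sizes and dimensions. Our construction resembles a step in a note of Martin \cite{martin} on conditional Wasserstein GANs. There, an expectation over conditions is exchanged with the supremum in the dual form of $\Wcal$. The proof cuts a continuous family of conditions into finitely many boxes and freezes the distributions on each box. On the dual side this is harmless, because a discriminator may jump between boxes for free. A generator has to pay for its jumps. We cut a continuous family of planar Cantor-type sets into boxes, and take the walls between the boxes as the edges of an instance. The relaxation then pays for the walls once, while a labeling pays once per scale (Theorem \ref{thm:gap}).

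In \cite{martin} continuity of a target family in $\Wcal$ and continuity of a generator in mean appear as two separate hypotheses. Comparing these two notions is the continuous version of the exchange in \eqref{eq:inf}. It is known that a single generator cannot in general attain all the Wasserstein distances \cite{lavenant,la}, and for smooth families the excess in quadratic energy is studied in \cite{wzz}. Theorem \ref{thm:generator} gives the sharp loss for Lipschitz families. The two results use the following two settings, respectively. Throughout, $|\cdot|$ denotes the Euclidean norm of a vector.

\begin{assumption}
\label{ass:grid}
The label space is $X=\{1,\dots,m\}^n$ with $\rho(x,x')=\|x-x'\|_p$, where $m,n\geq2$ and $1\leq p\leq2$.
\end{assumption}
\begin{assumption}
\label{ass:lip}
The $\mu_y$, $y\in[0,1]^{n_Y}$, are distributions on Euclidean $\RR^{n_X}$ with finite first moments, and $\Wcal(\mu_y,\mu_{y'})\leq|y-y'|$ for all $y,y'$.
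\end{assumption}

For $n=2$ and $p=1$ the metric in Assumption \ref{ass:grid} is that of a planar graph, so our result shows in particular that the theorem of \cite{archer} does not extend to metric labeling. Assumption \ref{ass:lip} holds, by \eqref{eq:inf}, whenever some generator is Lipschitz-1 in mean. We will see that the converse fails for every constant.

We begin in the plane. One cannot choose continuously one of two antipodal points on a circle, since a half turn swaps them. This classical obstruction is used for a related purpose in \cite{lavenant}. We nest $L\ge1$ copies of it. For angles $\theta\in(\RR/2\pi\ZZ)^L$, a shift $u\in[0,1)^2$ and $s\in S=\FF_2^L$ put
\begin{align*}
x_s(\theta)=\sum_{j=1}^L(-1)^{s_j}4^j(\cos\theta_j,\sin\theta_j)\,,\qquad
Z(\theta,u)=\big(\lfloor x_s(\theta)+u\rfloor\big)_{s\in S}\,,
\end{align*}
with floors taken coordinatewise. Thus $Z(\theta,u)\in(\ZZ^2)^S$ names the unit box that contains the shifted configuration. Let $V$ be the finite set of values of $Z$, and let $\nu$ be the law of $Z$ for independent uniform $\theta$ and $u$. All points $v_s$ with $v\in V$ lie in one square grid with at most $3\cdot4^L$ points per side.

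Let $\tau_js$ be $s$ with its $j$-th bit flipped, and put $(\tau_jv)_s=v_{\tau_js}$. Adding $\pi$ to $\theta_j$ turns $Z$ into $\tau_jZ$, so $\tau_j$ preserves $V$ and $\nu$. For $s\in S$ and $i\in\{1,2\}$, an \emph{edge of type $(s,i)$} is a pair $\{v,v'\}\subseteq V$ in which $v'$ arises from $v$ by adding $1$ to the single coordinate $v_{s,i}$. We call $v'$ its upper end.

\begin{lemma}
\label{lem:walls}
There are weights $w(e)\geq0$ on these edges such that the following holds.
\begin{enumerate}
\item[(i)] The edges of any one type have total weight at most $1$.
\item[(ii)] For every map $\varphi$ on $V$ and every $j\in\{1,\dots,L\}$,
\begin{align*}
\PP_{v\sim\nu}\left[\varphi(v)\neq\varphi(\tau_jv)\right]\leq\pi\,4^j\sum_{e=\{v,v'\}}w(e)\,1[\varphi(v)\neq\varphi(v')]\,.
\end{align*}
\item[(iii)] If $v,v'\in V$ are equal or adjacent, $s\ne s'$, and $J$ is the largest index with $s_J\neq s'_J$, then $|v_s-v'_{s'}|\geq\frac43\,4^J$.
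\end{enumerate}
\end{lemma}
\begin{proof}
Fix a type $(s,i)$ and let $\bar u=u_{3-i}$ be the other coordinate of the shift. For each $\theta$ there is exactly one $u_i\in[0,1)$ that makes $x_{s,i}(\theta)+u_i$ an integer. For an edge $e$ of this type let $B_e$ be the set of all $(\theta,\bar u)$ such that, with this choice of $u_i$, the configuration $Z(\theta,u)$ is the upper end of $e$. Define
\begin{align*}
w(e)=\PP\left[(\theta,\bar u)\in B_e\right]\,.
\end{align*}
Different edges of one type have different upper ends. Their sets $B_e$ are therefore disjoint, which gives (i).

For (ii) let $\theta^t$ be $\theta$ with $t$ added to $\theta_j$. The path $t\mapsto Z(\theta^t,u)$, $t\in[0,\pi]$, leads from $Z(\theta,u)$ to $\tau_jZ(\theta,u)$. Each function $t\mapsto x_{s,i}(\theta^t)+u_i$ is a constant plus a sinusoid of amplitude $4^j$, so it is an integer at finitely many times only. We claim that almost surely no two of these functions are integers at the same time. Let their indices be $(s,i)\neq(s',i')$.

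If $i\neq i'$, fix $\theta$ and $u_i$. The finitely many integer times of the first function then exclude only finitely many values of $u_{i'}$. If $i=i'$, a common integer time would make $x_{s,i}(\theta^t)-x_{s',i}(\theta^t)$ an integer. For $s_j\neq s'_j$ this happens at finitely many times, which do not depend on $u$ and exclude only finitely many values of $u_i$. For $s_j=s'_j$ the difference does not depend on $t$. As a function of any $\theta_{j'}$ with $s_{j'}\neq s'_{j'}$ it is a constant plus a nonzero sinusoid, so it is almost surely not an integer. This proves the claim.

Hence the path is almost surely a finite walk along edges. It can use an edge $e$ of type $(s,i)$ with upper end $v'$ only at a time $t$ with $Z(\theta^t,u)=v'$ and $x_{s,i}(\theta^t)+u_i=v'_{s,i}$. In that case $u_i\in h(I)$, where
\begin{align*}
I=\{t\in[0,\pi]:(\theta^t,\bar u)\in B_e\}\,,\qquad h(t)=v'_{s,i}-x_{s,i}(\theta^t)\,.
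\end{align*}
Neither $I$ nor $h$ depends on $u_i$. Since $h$ is Lipschitz with constant $4^j$, the Lebesgue measure of $h(I)$ is at most $4^j$ times that of $I$. As $\theta^t$ is uniform for each $t$, we obtain
\begin{align*}
\PP[\text{the walk uses }e]\leq4^j\int_0^\pi\PP\left[(\theta^t,\bar u)\in B_e\right]dt=\pi\,4^j\,w(e)\,.
\end{align*}
If $\varphi$ differs at the two ends of the walk, it differs across one of its edges. A union bound yields (ii).

Finally, in the situation of (iii),
\begin{align*}
|x_s(\theta)-x_{s'}(\theta)|\geq2\cdot4^J-2\sum_{j=1}^{J-1}4^j=\frac43\,4^J+\frac83\,.
\end{align*}
Rounding changes this distance by at most $\sqrt2$, and passing from $v_{s'}$ to $v'_{s'}$ changes it by at most $1$. As $1+\sqrt2<8/3$, (iii) follows.
\end{proof}

The point of Lemma \ref{lem:walls} is that the weights do not depend on $j$. A rotation moves all $2^L$ points at once, but the boxes break it up into moves of single points, and these are the same for all scales.

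To get the right dependence on the dimension we combine several planes by means of a code. Quotients of the cube by codes were used at a single scale in \cite{kn}. We need two standard facts. First, for every $d\geq1$ there is a linear code $C\subseteq\FF_2^d$ of dimension $r\geq d/2$ and minimum distance $\Delta\geq d/10$. This is the Gilbert--Varshamov bound: if $C$ is a maximal linear code without nonzero words of weight at most $d/10$, then the Hamming balls of radius $d/10$ around its words cover the cube, and each has at most $2^{d/2}$ points.

Second, at least $|B|(d-\log_2|B|)$ edges of the cube leave any nonempty set $B\subseteq\FF_2^d$ \cite{harper}. Suppose $F:\FF_2^d\to C$ satisfies $F(\xi+\gamma)=F(\xi)+\gamma$ for all $\xi\in\FF_2^d$ and $\gamma\in C$. Then each level set of $F$ has $2^{d-r}$ points, so a uniformly random edge $\{\xi,\xi'\}$ of the cube satisfies
\begin{align}
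\label{eq:cube}
\PP\left[F(\xi)\neq F(\xi')\right]\geq r/d\,.
\end{align}

\begin{theorem}
\label{thm:gap}
There is an absolute constant $c_0>0$ such that under Assumption \ref{ass:grid}
\begin{align*}
c_0\,n^{1/p}\log m\ \leq\ \gap(X)\ \leq\ 29\,n^{1/p}\log m\,.
\end{align*}
For $n=2$ one has $\gap(X)\geq\lfloor\log_4(m/3)\rfloor/(2\pi)$.
\end{theorem}
\begin{proof}
The upper bound is known. By \cite[Proposition 8]{la}, every family of distributions on $X$ has a generator with
\begin{align*}
\EE_{z\sim\eta}\left[\|G(z,y)-G(z,y')\|_p\right]\leq 29\,n^{1/p}\log m\cdot\Wcal(\mu_y,\mu_{y'})
\end{align*}
for all $y,y'$. It suffices to apply this to a minimizer of \eqref{eq:lp} and to take $g=G(z,\cdot)$.

For the lower bound assume first $m\geq12$. Put $L=\lfloor\log_4(m/3)\rfloor\geq1$ and $d=\lfloor n/2\rfloor$, and take a code $C\subseteq\FF_2^d$ as above. In the planar case $C=\FF_2$ and $d=r=\Delta=1$.

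\emph{The instance.} Let $\Sigma$ be the set of binary $L\times d$ matrices all of whose rows lie in $C$. We write $\sigma_j\in C$ for the rows and $\sigma^l\in S$ for the columns of $\sigma\in\Sigma$. For $\bv=(v^1,\dots,v^d)\in V^d$ define
\begin{align*}
a_\sigma(\bv)=\big(v^1_{\sigma^1},\dots,v^d_{\sigma^d}\big)\in\ZZ^{2d}\,,\qquad A(\bv)=\{a_\sigma(\bv):\sigma\in\Sigma\}\,.
\end{align*}
After a fixed translation, and with a constant coordinate appended if $n$ is odd, all these points lie in $X$.

Join $\bv,\bv'\in V^d$ if they agree except in one entry $l$, in which they form an edge $e$. Give this pair the weight
\begin{align*}
\bar w(\bv,\bv')=w(e)\prod_{l'\neq l}\nu(v^{l'})\,.
\end{align*}
The vertices of our instance are the distinct \emph{sets} $A(\bv)$. Each joined pair contributes an edge of weight $\bar w(\bv,\bv')$ between $A(\bv)$ and $A(\bv')$, with weights of parallel edges added up. We set $c(x,A)=0$ for $x\in A$ and $c(x,A)=K$ otherwise, where $K=\Delta^{1/p}rL/\pi$.

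Let $\bv,\bv'$ be equal or joined, let $\sigma\neq\sigma'$, and let $J$ be the largest index with $\sigma_J\neq\sigma'_J$. At least $\Delta$ columns of $\sigma$ and $\sigma'$ differ in row $J$, and none differ in a row of larger index. Lemma \ref{lem:walls}(iii) applies to each of these columns. Since $\|\cdot\|_p\geq|\cdot|$, we get
\begin{align}
\label{eq:separation}
\|a_\sigma(\bv)-a_{\sigma'}(\bv')\|_p\geq\Delta^{1/p}\,\frac43\,4^J\geq\Delta^{1/p}\sum_{j=1}^L4^j\,1[\sigma_j\neq\sigma'_j]\,.
\end{align}
In particular $\sigma\mapsto a_\sigma(\bv)$ is injective. The inequality between the outer terms of \eqref{eq:separation} also holds, trivially, for $\sigma=\sigma'$.

\emph{The relaxation.} Let $\mu_A$ be uniform on $A$, so that the first sum in \eqref{eq:lp} vanishes. Suppose $\bv,\bv'$ are joined through an edge of type $(s,i)$ in entry $l$. We couple $\mu_{A(\bv)}$ and $\mu_{A(\bv')}$ by using the same uniform $\sigma\in\Sigma$ for both. The two points are at distance $1$ if $\sigma^l=s$ and coincide otherwise. By Lemma \ref{lem:walls}(i),
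\begin{align}
\label{eq:lpbound}
\LP\leq\sum_{l=1}^d\sum_{i=1}^2\sum_{s\in S}\PP[\sigma^l=s]=2d\,.
\end{align}

\emph{The labelings.} We show $\OPT\geq K$. By the choice of $c$ we need only consider labelings with $g(A)\in A$ for all $A$. Define $\sigma(\bv)\in\Sigma$ by $g(A(\bv))=a_{\sigma(\bv)}(\bv)$.

Fix $j$. For $\xi\in\FF_2^d$ let $T_\xi\bv$ arise from $\bv$ by applying $\tau_j$ to all entries $l$ with $\xi_l=1$. This is an action of $\FF_2^d$ on $V^d$ that preserves $\nu^{\otimes d}$. Moreover $a_\sigma(T_\xi\bv)=a_{\tilde\sigma}(\bv)$ for $\xi\in C$, where $\tilde\sigma$ is $\sigma$ with $\xi$ added to row $j$. Hence, for $\gamma\in C$,
\begin{align*}
A(T_\gamma\bv)=A(\bv)\qquad\text{and}\qquad\sigma_j(T_\gamma\bv)=\sigma_j(\bv)+\gamma\,.
\end{align*}
For each $\bv$ we may therefore apply \eqref{eq:cube} to $F(\xi)=\sigma_j(T_\xi\bv)$. Write $\bv^{(l)}$ for $\bv$ with $\tau_j$ applied to entry $l$. Averaging over $\bv\sim\nu^{\otimes d}$ and using the invariance of this measure gives
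\begin{align*}
r&\leq\sum_{l=1}^d\PP\left[\sigma_j(\bv)\neq\sigma_j(\bv^{(l)})\right]
\leq\pi\,4^j\sum_{\{\bv,\bv'\}}\bar w(\bv,\bv')\,1[\sigma_j(\bv)\neq\sigma_j(\bv')]\,.
\end{align*}
In the second step we used Lemma \ref{lem:walls}(ii) in entry $l$, with the other entries held fixed. Summing over $j$ and using \eqref{eq:separation} we arrive at
\begin{align*}
\sum_{\{\bv,\bv'\}}\bar w(\bv,\bv')\,\|g(A(\bv))-g(A(\bv'))\|_p\geq\frac{\Delta^{1/p}rL}{\pi}=K\,.
\end{align*}
Together with \eqref{eq:lpbound} this shows
\begin{align*}
\gap(X)\geq\frac{\Delta^{1/p}rL}{2\pi d}\geq\Big(\frac{d}{10}\Big)^{1/p}\frac{L}{4\pi}\,,
\end{align*}
which proves both lower bounds for $m\geq12$.

For $m<12$ the explicit planar bound is trivial, and for the general one we use only the labels in a copy of $\{0,1\}^n$. Take a code $C$ as above of length $n$. The vertices are the cosets of $C$, and labels outside a coset are given a prohibitive cost. Each edge $\{\xi,\xi'\}$ of the cube contributes the weight $1/(n2^{n-1})$ between $\xi+C$ and $\xi'+C$. The uniform distributions on the cosets show $\LP\leq1$. An admissible labeling has the form $g(\xi+C)=\xi+F(\xi)$ with $F$ as in \eqref{eq:cube}. It pays a distance of at least $(\Delta-1)^{1/p}$ whenever $F(\xi)\neq F(\xi')$, so $\OPT\geq(\Delta-1)^{1/p}/2$. This suffices for $n\geq20$, and for $n<20$ we use $\gap(X)\geq1$.
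\end{proof}

\begin{corollary}
\label{cor:hard}
Assume the Unique Games Conjecture, and fix $X$ as in Assumption \ref{ass:grid}. Then it is NP-hard to approximate metric labeling over $X$ within any factor $\alpha$ with $1\le\alpha<c_0\,n^{1/p}\log m$. In particular, for $k$ labels in the Euclidean plane the best ratio achievable in polynomial time is of order $\log k$, unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}
\begin{proof}
Manokaran, Naor, Raghavendra and Schwartz \cite{mnrs} prove the following under the Unique Games Conjecture: if some instance has $\OPT/\LP>\alpha\geq1$, then it is NP-hard to approximate metric labeling over the same label metric within the factor $\alpha$.\footnote{Weights, costs and distances can be made rational with an arbitrarily small change in the ratio. A proof of the conjecture has been announced in \cite{ugc}; it would remove this hypothesis from Corollary \ref{cor:hard}.} Theorem \ref{thm:gap} provides such an instance. The ratio $O(\log k)$ is achieved in \cite{kt,frt}.
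\end{proof}

The graph behind Theorem \ref{thm:gap} comes from a family with many parameters, and we do not determine the gap when $Y$, too, is required to be a planar grid. If the distributions have to be reproduced exactly, however, two parameters already force a logarithmic loss. The example is a uniform distribution with a moving hole. This family is isometric to a rescaled planar grid and embeds into $L_1$, so the obstruction is not one of those in \cite{ns,go}.

\begin{lemma}
\label{lem:hole}
Let $N$ be a positive multiple of $4$ and $Q=\{0,\dots,N-1\}^2$. Let $g:Q\to Q$ be a random map such that $g(y)$ is uniform on $Q\setminus\{y\}$ for every $y$. Then, summing over the edges of the grid,
\begin{align*}
\EE\sum_{\{y,y'\}}|g(y)-g(y')|\geq\frac1{40}\log\Big(1+\frac N4\Big)\,,
\end{align*}
whereas the corresponding sum of Wasserstein distances is less than $2$.
\end{lemma}
\begin{proof}
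There are $2N(N-1)$ edges, and each has Wasserstein distance $1/(N^2-1)$. This gives the last statement.

Let $|v|_N$ be the $\ell_\infty$ distance from $v$ to $N\ZZ^2$. We test $g$ against the discriminator $D(x,y)=\log(1+|x-y|_N)$. By periodicity, the sum of $D$ over $Q$ in either argument is a constant $M$. At least half of its terms have $|x-y|_N\geq N/4$, and $D(y,y)=0$. Therefore
\begin{align}
\label{eq:excess}
\EE\sum_yD(g(y),y)-M=\frac{M}{N^2-1}\geq\frac12\log\Big(1+\frac N4\Big)\,.
\end{align}
Now fix a realization of $g$, let $a\in Q$ be a coordinatewise median of its values, and put $\kappa(y)=1/(1+|a-y|_N)$. Since $M=\sum_yD(a,y)$, concavity of the logarithm gives
\begin{align}
\label{eq:concave}
\sum_yD(g(y),y)-M\leq\sum_y\kappa(y)\,\|g(y)-a\|_1\,.
\end{align}
What remains is a discrete form of Hardy's inequality. Let $B\subseteq Q$ with $1\leq|B|\leq N^2/2$. For $t\geq1$ at most $8t$ points satisfy $|a-y|_N=t$. Splitting the sum at $t=\sqrt{|B|}$ yields $\sum_{y\in B}\kappa(y)\leq10\sqrt{|B|}$.

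Further, the number $|\partial B|$ of grid edges leaving $B$ is at least $\sqrt{|B|/2}$. Indeed, if $B$ contains a full row, then every column meets $B$ and at least $N/2$ columns are not contained in $B$, so $|\partial B|\geq N/2$. A full column is treated alike. Otherwise each row and each column that meets $B$ contains a leaving edge, and there are at least $\sqrt{|B|}$ of these. Altogether
\begin{align*}
\sum_{y\in B}\kappa(y)\leq10\sqrt2\,|\partial B|\,.
\end{align*}
Apply this, for $i=1,2$, to the sets $\{g_i>t\}$ with integer $t\geq a_i$ and to the sets $\{g_i\leq t\}$ with integer $t<a_i$. By the choice of $a$ each has at most $N^2/2$ points. Summing up, we find
\begin{align*}
\sum_y\kappa(y)\,\|g(y)-a\|_1\leq10\sqrt2\sum_{\{y,y'\}}\|g(y)-g(y')\|_1\leq20\sum_{\{y,y'\}}|g(y)-g(y')|\,.
\end{align*}
With \eqref{eq:excess} and \eqref{eq:concave} this proves the lemma.
\end{proof}

For a generator $G$ write
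\begin{align*}
\omega_G(\delta)=\sup_{|y-y'|\leq\delta}\EE_{z\sim\eta}\left[|G(z,y)-G(z,y')|\right]\,.
\end{align*}
Lemma \ref{lem:hole} provides the lower bound in our last statement. The upper bound uses boxes of conditions at all scales at once. It is a continuous form of the rounding in \cite{archer}, which glues optimal couplings along a random tree on the vertices.

\begin{theorem}
\label{thm:generator}
Under Assumption \ref{ass:lip} there is a generator with
\begin{align*}
\omega_G(\delta)\leq C_1\,\delta\log(1/\delta)\qquad\text{for all }0<\delta\leq\tfrac12\,,
\end{align*}
where $C_1$ depends only on $n_Y$. Conversely, there is an absolute constant $c_1>0$ such that for all $n_X,n_Y\geq2$ some family satisfies Assumption \ref{ass:lip}, while each of its generators has
\begin{align*}
\omega_G(\delta)\geq c_1\,\delta\log(1/\delta)\qquad\text{for all }0<\delta\leq\tfrac12\,.
\end{align*}
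\end{theorem}
\begin{proof}
Let $U$ be uniform on $[0,1)^{n_Y}$. Put $y_{-1}=0$ and $y_j=2^{-j}\lfloor2^jy+U\rfloor$ for $j\geq0$. These are dyadic points of $[0,1]^{n_Y}$ with $\|y_j-y\|_\infty\leq2^{-j}$. For each of the countably many pairs $(a,b)$ of dyadic points fix a measurable map $H_{a,b}$ such that $(x,H_{a,b}(x,\zeta))$ is an optimal coupling of $\mu_a$ and $\mu_b$ whenever $x\sim\mu_a$ and $\zeta$ is independent and uniform on $[0,1]$.

The seed $z$ consists of $U$, a sample $G_{-1}\sim\mu_0$ and uniform variables $\zeta_0,\zeta_1,\dots$, all independent. Define
\begin{align*}
G_j(y)=H_{y_{j-1},y_j}(G_{j-1}(y),\zeta_j)\,,\qquad j\geq0\,.
\end{align*}
Given $U$, the variable $G_j(y)$ has law $\mu_{y_j}$, and $|G_j(y)-G_{j-1}(y)|$ has expectation at most $|y_j-y_{j-1}|\leq3\sqrt{n_Y}\,2^{-j}$. So for each $y$ the sequence converges almost surely and in mean, and its limit has law $\mu_y$. Let $G(z,y)$ be this limit where it exists and $0$ elsewhere.

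Let $|y-y'|\leq\delta$. The $j$-th increments for $y$ and $y'$ coincide unless $y_i\neq y'_i$ for some $i\leq j$. This event depends on $U$ only, and its probability is at most $\sum_{i=0}^j2^i\|y-y'\|_1\leq2^{j+1}\sqrt{n_Y}\,\delta$. Consequently
\begin{align*}
\omega_G(\delta)\leq\sum_{j\geq0}6\sqrt{n_Y}\,2^{-j}\min\{1,2^{j+1}\sqrt{n_Y}\,\delta\}\leq C_1\,\delta\log(1/\delta)\,.
\end{align*}

For the converse it suffices to treat $n_X=n_Y=2$, as the family may ignore further coordinates. Recall that $\Wcal(\mu,\mu')$ is a norm of $\mu-\mu'$, by Kantorovich-Rubinstein duality. For $N=8,16,32,\dots$ and $q\in Q=\{0,\dots,N-1\}^2$ attach to the condition $y=(1/N,0)+N^{-3}q$ the uniform distribution $\lambda^N_y$ on $N^{-1}(Q\setminus\{q\})$. Extend $\lambda^N$ by bilinear interpolation to the square $K_N$ spanned by these conditions, and then to $[0,1]^2$ through the nearest-point projection onto $K_N$. Neighboring conditions carry distributions at distance $1/(N(N^2-1))\leq2N^{-3}$, so $\lambda^N$ is Lipschitz with an absolute constant. Also $\Wcal(\lambda^N_y,\lambda)=O(1/N)$ uniformly in $y$, where $\lambda$ is uniform on $[0,1]^2$.

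The cutoffs $\chi_N(y)=\max\{0,1-8N\operatorname{dist}(y,K_N)\}$ vanish unless the first coordinate of $y$ lies in $[\frac7{8N},\frac{10}{8N}]$, so their supports are disjoint. Hence
\begin{align*}
\mu_y=\lambda+\sum_N\chi_N(y)\,(\lambda^N_y-\lambda)
\end{align*}
is a probability distribution. By the two estimates above each summand is Lipschitz with an absolute constant. At most two summands contribute to any difference $\mu_y-\mu_{y'}$, so $\mu$ is Lipschitz with an absolute constant $C_2$.

Let $G$ be any generator of $\mu$. Then $g(q)=N\,G(z,(1/N,0)+N^{-3}q)$ is a random map as in Lemma \ref{lem:hole}. As $Q$ has fewer than $2N^2$ edges,
\begin{align*}
\omega_G(N^{-3})\geq\frac{\log(1+N/4)}{80\,N^3}\qquad\text{for }N=8,16,32,\dots
\end{align*}
Since $\omega_G$ is nondecreasing, this gives a lower bound of order $\delta\log(1/\delta)$ for all $\delta\leq\frac12$. Shrinking the samples by the factor $C_2$ makes Assumption \ref{ass:lip} true and changes only the constant.
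\end{proof}

\end{document}
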